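\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wt}{\widetilde{W}_\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Sharp Proximal Threshold for Index-$k$ Saddle Points:\\ Iterative Proximal Minimization and Its Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saddle points of prescribed Morse index can be computed by iterative proximal minimization. Gu, Zhang and Zhou showed that the index-1 saddle points are the Nash equilibria of an associated game once the penalty factor exceeds a threshold that depends on the saddle points themselves. We determine exactly how much penalty is needed. For potentials with $L$-Lipschitz Hessian and the proximal term $\rho\|x-y\|^3$, the equivalence holds for all potentials if and only if $\rho\ge\kappa L/6$. This is true in every dimension and for every index $k$, and the critical points may be degenerate or infinite in number. Every other proximal term with this property is pointwise at least as large as the threshold one. The constant $\kappa$ depends only on the two parameters of the auxiliary function. A sharp inequality for Taylor remainders at three points gives it in closed form over a wide range of parameters, with values $1$, $5/3$ and $5/3$ for the three standard choices. We also describe the mixed equilibria, and we prove quadratic convergence from the threshold upward, on an explicit region that grows with $\rho$.
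\end{abstract}

\noindent\textbf{Key words.} saddle point, Morse index, iterative proximal minimization, Nash equilibrium, sharp constant

\noindent\textbf{AMS subject classifications.} 65K10, 91A10, 41A44

\section{Introduction}

Transitions between metastable states of a physical system pass through saddle points of its energy. Those of Morse index 1 are the transition states, and those of higher index organize the connections among them. Many algorithms find such points by following the lowest eigenvectors of the Hessian. Examples are the dimer method \cite{HJ}, the gentlest ascent dynamics \cite{EZ} and the high-index saddle dynamics \cite{YZZ}. The iterative minimization formulation (IMF) of Gao, Leng and Zhou \cite{GLZ} expresses this idea as a sequence of local minimizations of an auxiliary function with two parameters $\alpha,\beta$.

Gu, Zhang and Zhou \cite{GZZ} added a proximal term $\rho\,d(x,y)$ to the auxiliary function, so that it can be minimized over the whole space. The resulting iterative proximal minimization (IPM) is the best-response iteration of a three-player game. Their main theorem, revised in \cite{GZZZ}, identifies the pure Nash equilibria with the index-1 saddle points when $\rho>\bar\rho$. It concerns Lipschitz potentials with bounded Hessian, non-degenerate critical points and finitely many index-1 saddles. Higher indices are only outlined. The threshold $\bar\rho$ is a maximum, over the unknown saddle points, of constants obtained by a continuity argument. The theorem therefore does not say which $\rho$ or which $d$ to use.

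We answer both questions for potentials with $L$-Lipschitz Hessian. For every dimension and index, the game retains all index-$k$ saddle points of all such potentials \emph{if and only if}
\begin{equation}\label{eq:intro}
\rho\,d(x,y)\ge\frac{\kappa(\alpha,\beta)L}{6}\|x-y\|^3\qquad\text{for all }x,y.
\end{equation}
With the cubic proximal function, the pure equilibria are then exactly the critical points whose Hessian eigenvalues satisfy $\lambda_k\le0\le\lambda_{k+1}$ (Theorem~\ref{thm:main}). The quartic function used in \cite{GZZ} violates \eqref{eq:intro} for every $\rho$. Its exact threshold is proportional to the dimension and inversely proportional to the smallest curvature at the saddle (Corollary~\ref{cor:quartic}). We also treat mixed equilibria (Theorem~\ref{thm:mixed}) and the convergence of the IPM (Theorem~\ref{thm:conv}). The convergence statements in \cite{GZZ,GZZZ} are conditional: they assume that the iterates converge, or impose Lipschitz conditions on the iteration map.

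The main difficulty is the value of $\kappa$. The auxiliary function samples the potential at three corners of a rectangle, and the three Taylor remainders generally cannot be extremal together. We show that a harmonic cubic polynomial is the worst case whenever $\alpha\beta\le0$, and in two further parameter regions (Theorem~\ref{thm:kappa}). For the remaining parameters, \eqref{eq:intro} is still necessary and sufficient, but we have only a variational formula and explicit bounds for $\kappa$.

Cubic regularization with a weight tied to $L$ is due, in the form used here, to Nesterov and Polyak \cite{NP}. The closest recent work is that of Du and Shi \cite{DS}, who add a cubic term to a reflected \emph{quadratic Taylor model}. They prove local quadratic convergence and, for non-degenerate critical points, identify their fixed points with the index-$k$ saddles. Their subproblem has no Taylor remainder, so the threshold question does not arise for it, and their results do not apply to the game of \cite{GZZ}. Our convergence proof borrows from Levitt and Ortner \cite{LO} the use of $\|\nabla V\|$ as a Lyapunov function on a component of its sublevel set; they applied it to continuous index-1 dynamics. Sharp multi-point bounds one order lower, for functions with Lipschitz gradient, are studied in \cite{CWY}.

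Section~\ref{sec:back} fixes the notation and recalls the IPM. Section~\ref{sec:game} defines the game and quotes the earlier theorem. Section~\ref{sec:main} contains our results and their proofs. Two examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Background}\label{sec:back}

\subsection{Saddle points of index $k$}

Throughout, $n\ge2$, $1\le k\le n-1$ and $V\in C^2(\R^n)$. The parameters $\alpha,\beta\in\R$ satisfy $\gamma:=\alpha+\beta-1>0$. Vectors carry the Euclidean norm and matrices the operator norm.

\medskip\noindent\textbf{Notations:}
\begin{enumerate}
\item $\lambda_1(x)\le\dots\le\lambda_n(x)$ are the eigenvalues of $H(x)=\nabla^2V(x)$.
\item $\mathcal V_L$, for $L>0$, is the class of potentials with $\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y$.
\item $\mathcal P_k$ is the set of orthogonal projectors of rank $k$, and $\mathcal P_k(x)$ is the set of minimizers of $\operatorname{tr}(PH(x))$ over $\mathcal P_k$. By Ky Fan's principle \cite{Fan}, these are the projectors onto the spans of orthonormal eigenvectors for $\lambda_1(x),\dots,\lambda_k(x)$. There is only one if $\lambda_k(x)<\lambda_{k+1}(x)$.
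\item $m(x)=\min\{-\gamma\lambda_k(x),\lambda_{k+1}(x)\}$. The index-$k$ region is $\Omega_k=\{x:m(x)>0\}$.
\item $\mathcal S_k=\{x\in\Omega_k:\nabla V(x)=0\}$ is the set of non-degenerate index-$k$ saddle points. For $\mu\ge0$,
\[
\mathcal S_k^\mu=\{x:\nabla V(x)=0,\ m(x)\ge\mu\}.
\]
\item $\gamma_-=\min\{1,\gamma\}$ and $\gamma_+=\max\{1,\gamma\}$.
\end{enumerate}
Thus $\mathcal S_k^0$ consists of the critical points with $\lambda_k\le0\le\lambda_{k+1}$. It equals $\mathcal S_k$ when all critical points are non-degenerate.

\subsection{Review of Iterative Proximal Minimization}

For $P\in\mathcal P_k$, the auxiliary function and its proximal version are\footnote{The defining formulas in \cite{GZZ} show $(1-\alpha)V(x)$ as the first term. The proofs there, like \cite{GLZ,GZZZ}, use $(1-\alpha)V(y)$.}
\begin{align*}
W(y;x,P)&=(1-\alpha)V(y)+\alpha V\big(y-P(y-x)\big)-\beta V\big(x+P(y-x)\big),\\
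\Wt(y;x,P)&=W(y;x,P)+\rho\,d(x,y),\qquad\rho>0.
\end{align*}
The standard choices of $(\alpha,\beta)$ are $(2,0)$, $(0,2)$ and their average $(1,1)$. By a \emph{proximal function} we mean any continuous $d\ge0$ with $d(x,x)=0$. The IPM is the iteration
\begin{equation}\label{eq:ipm}
x^{j+1}\in\Phi_\rho(x^j),\qquad
\Phi_\rho(x)=\bigcup_{P\in\mathcal P_k(x)}\argmin_{y\in\R^n}\Wt(y;x,P).
\end{equation}
The earlier theory rests on two assumptions, given here in the form of \cite{GZZZ}. We use them only for comparison.

\begin{asm}\label{asm:d}
The function $d(x,\cdot)$ is convex and $C^2$. Both $d(x,y)$ and $\nabla_y^2d(x,y)$ vanish exactly at $y=x$. For each $\epsilon>0$ there is $\bar\lambda_\epsilon>0$ with $\nabla_y^2d(x,y)\succeq\bar\lambda_\epsilon I$ whenever $\|x-y\|\ge\epsilon$.
\end{asm}

\begin{asm}\label{asm:V}
The potential is $C^3$ and Lipschitz, its Hessian is bounded, its critical points are non-degenerate, and $\mathcal S_k$ is finite and non-empty.
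\end{asm}

The cubic function $d(x,y)=\|x-y\|^3$ satisfies Assumption~\ref{asm:d}, because $\nabla^2\|s\|^3=3\|s\|I+3ss^\top/\|s\|$.

\section{Game Theory formulation of IPM}\label{sec:game}

The game $\mathcal G_k$ has three players, each minimizing a cost.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Player&Action&Cost\\\hline
$-1$&$y\in\R^n$&$\Wt(y;x,P)$\\
$0$&$x\in\R^n$&$\frac12\|x-y\|^2$\\
$1$&$P\in\mathcal P_k$&$\operatorname{tr}(PH(x))$\\\hline
\end{tabular}
\end{center}
For $k=1$ and $P=uu^\top$, this is the game of \cite{GZZ} with the equivalent actions $u$ and $-u$ identified. The trace cost for $k>1$ comes from \cite{GLZ}.

\begin{dfn}
A profile $(y,x,P)$ is a \emph{pure Nash equilibrium} if each action minimizes its player's cost when the other two are fixed. It is \emph{strict} if all three minimizers are unique. A \emph{mixed Nash equilibrium} is defined in the same way for expected costs and independent random actions with finite third moments.
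\end{dfn}

Hence $(y,x,P)$ is a pure equilibrium exactly when
\begin{equation}\label{eq:NE}
y=x,\qquad P\in\mathcal P_k(x),\qquad x\in\argmin\Wt(\cdot\,;x,P).
\end{equation}
In particular, the positions $x$ of pure equilibria are the fixed points $x\in\Phi_\rho(x)$. The result that we improve is the following.

\begin{thm}[\cite{GZZ}; {\cite[Theorem 5]{GZZZ}}]\label{thm:old}
Let $k=1$, and let Assumptions~\ref{asm:d} and~\ref{asm:V} hold. There is $\bar\rho>0$ with the following property. For $\rho>\bar\rho$, every pure equilibrium is located in $\mathcal S_1$, and every point of $\mathcal S_1$ with simple Hessian eigenvalues gives a strict equilibrium.
\end{thm}

\section{Sharp Proximal Threshold and Nash Equilibrium}\label{sec:main}

\subsection{The threshold constant}

Identify $\R^2$ with $\mathbb C$. Let $\mathcal R$ be the class of real functions $R\in C^2(\R^2)$ whose Hessian is $6$-Lipschitz and for which $R$, $\nabla R$ and $\nabla^2R$ vanish at the origin. Each $R\in\mathcal R$ satisfies $|R(z)|\le|z|^3$. The class contains the harmonic cubics $\operatorname{Re}(\zeta z^3)$ with $|\zeta|=1$. For $\theta\in[0,\pi/2]$, put
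\[
a=\cos\theta,\qquad b=i\sin\theta,\qquad c=a+b.
\]

\begin{dfn}
The \emph{threshold constant} is
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\alpha,\beta)=\sup_{\theta\in[0,\pi/2],\ R\in\mathcal R}
\big\{\beta R(a)-\alpha R(b)-(1-\alpha)R(c)\big\}.
\end{equation}
\end{dfn}

It depends on neither $n$ nor $k$. We compare it with the explicit numbers
\begin{align*}
\kappa_0&=\max_{0\le t\le1}\Big\{t\big[\gamma t+3(1-\alpha)(1-t)\big]^2+(1-t)\big[1-t-3(1-\alpha)t\big]^2\Big\}^{1/2},\\
\kappa_1&=|1-\alpha|+\max\{|\alpha|,|\beta|\}.
\end{align*}

\begin{thm}\label{thm:kappa}
For all $\alpha+\beta>1$ we have $\gamma_+\le\kappa_0\le\kappa\le\kappa_1$. Moreover:
\begin{enumerate}
\item[(1)] If $\alpha\beta\le0$, then $\kappa=\kappa_0$.
\item[(2)] If $(1-\alpha)(\alpha-\beta)\ge0$, or if $4|1-\alpha|\le\gamma_+$, then $\kappa=\kappa_0=\gamma_+$.
\end{enumerate}
In particular, $\kappa(1,1)=1$ and $\kappa(0,2)=\kappa(2,0)=5/3$.
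\end{thm}

It is convenient to work with three homogeneous parameters. Define
\begin{align}
\Lambda_\theta^{p,q,w}(R)&=(p+w)R(a)+(w-q)R(b)-wR(c),\notag\\
Z_\theta^{p,q,w}&=\Lambda_\theta^{p,q,w}(z^3)
=\cos\theta\,(p\cos^2\theta+3w\sin^2\theta)+i\sin\theta\,(q\sin^2\theta-3w\cos^2\theta).\label{eq:Z}
\end{align}
The functional in \eqref{eq:kappa} has $(p,q,w)=(\gamma,1,1-\alpha)$. The maximum of $\Lambda_\theta^{p,q,w}$ over the harmonic cubics is $|Z_\theta^{p,q,w}|$. Theorem~\ref{thm:kappa} rests on the next proposition, which gives conditions under which no member of $\mathcal R$ does better.

\begin{pro}[Three-point inequality]\label{pro:three}
Let $p\ge0$, $0\le q\le1$ and $0<\theta<\pi/2$, and suppose that $q\sin^2\theta<3\cos^2\theta$. Then
\[
(1+p)R(a)+(1-q)R(b)-R(c)\le\big|(1+p)a^3+(1-q)b^3-c^3\big|\qquad\text{for all }R\in\mathcal R.
\]
\end{pro}

\begin{proof}
Write $A=1+p$, $B=1-q\in[0,1]$, $\Lambda=\Lambda_\theta^{p,q,1}$ and $Z=\Lambda(z^3)$. By \eqref{eq:Z}, $\operatorname{Re}Z>0>\operatorname{Im}Z$. So $Z=|Z|e^{-3i\psi}$ with $0<\psi<\pi/6$, and $\Lambda(e^{3i\psi}z^3)=|Z|$. Put
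\[
U(z)=\operatorname{Re}(e^{3i\psi}z^3)-R(z).
\]
We have to show that $\Lambda(U)\ge0$.

\emph{Step 1: oblique coordinates.} Write $z=e^{-i\psi}(\xi+\eta e^{i\pi/3})$ and $\sigma=\xi+\eta$. Then $\operatorname{Im}(e^{3i\psi}z^3)=\frac{3\sqrt3}{2}\xi\eta\sigma$, so
\begin{equation}\label{eq:K}
\Lambda(\xi\eta\sigma)=0.
\end{equation}
The coordinates of $a$ and $b$ are
\begin{align*}
(\xi_a,\eta_a,\sigma_a)&=\tfrac{2\cos\theta}{\sqrt3}\big(\sin(\tfrac\pi3-\psi),\ \sin\psi,\ \sin(\tfrac\pi3+\psi)\big),\\
(\xi_b,\eta_b,\sigma_b)&=\tfrac{2\sin\theta}{\sqrt3}\big(-\cos(\tfrac\pi3-\psi),\ \cos\psi,\ \cos(\tfrac\pi3+\psi)\big),
\end{align*}
and those of $c$ are their sums. Here $\xi_b<0$ and the other five numbers are positive. Consequently
\begin{equation}\label{eq:order}
\xi_b<\xi_c<\xi_a,\qquad
|\xi_b|\sigma_a-\xi_a\sigma_b=\tfrac43\sin\theta\cos\theta\sin2\psi>0.
\end{equation}

Call $f\in C^2(\R)$ \emph{3-convex} if $f''$ is nondecreasing. For such $f$, the divided difference $f[t_0,t_1,t]$ is nondecreasing in $t$, by the Hermite--Genocchi formula. If also $f(0)=f'(0)=f''(0)=0$, then $tf(t)\ge0$.

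In the coordinates $(\xi,\eta)$, the vectors $(1,0)$, $(0,1)$ and $(-1,1)$ have Euclidean length one. The third derivatives of $\operatorname{Re}(e^{3i\psi}z^3)$ along them are $6$, $-6$ and $6$. Since $\nabla^2R$ is $6$-Lipschitz, the functions $U(\cdot,\eta)$, $-U(\xi,\cdot)$ and $t\mapsto U(-t,t)$ are 3-convex. In particular,
\begin{equation}\label{eq:signs}
tU(t,0)\ge0,\qquad tU(0,t)\le0,\qquad tU(-t,t)\ge0\qquad(t\in\R).
\end{equation}

\emph{Step 2: moving the three points to one line.} Fix $\xi\ne0$ and let $u=U(\xi,\cdot)$. For $\eta>\max\{0,-\xi\}$, the explicit formula for a divided difference gives
\[
\frac{U(\xi,\eta)}{\eta(\xi+\eta)}
=u[0,-\xi,\eta]+\frac{U(\xi,0)}{\xi}\cdot\frac1\eta+\frac{-U(\xi,-\xi)}{\xi}\cdot\frac1{\xi+\eta}.
\]
The first term on the right is nonincreasing in $\eta$. By \eqref{eq:signs}, so are the other two. Apply this at $\xi=\xi_a$ and at $\xi=\xi_b$, raising $\eta$ to $\tau:=\eta_c=\eta_a+\eta_b$. With $v=U(\cdot,\tau)$, we obtain $\Lambda(U)\ge\Lambda'(v)$, where
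\[
\Lambda'(f)=A'f(\xi_a)+B'f(\xi_b)-f(\xi_c),\qquad
A'=\frac{A\eta_a\sigma_a}{\tau(\xi_a+\tau)},\quad
B'=\frac{B\eta_b\sigma_b}{\tau(\xi_b+\tau)}.
\]
Note that $\xi_b+\tau>\sigma_b>0$, so $A',B'\ge0$.

\emph{Step 3: the inequality on the line.} By \eqref{eq:K}, $\Lambda'(\xi(\xi+\tau))=0$. Hence every nondecreasing function $G$ on $[\xi_b,\xi_a]$ satisfies
\begin{equation}\label{eq:mono}
\begin{split}
\Lambda'\big(\xi(\xi+\tau)G\big)
={}&A'\xi_a(\xi_a+\tau)\big(G(\xi_a)-G(\xi_c)\big)\\
&+B'|\xi_b|(\xi_b+\tau)\big(G(\xi_c)-G(\xi_b)\big)\ge0.
\end{split}
\end{equation}
The choice $G=-1/(\xi+\tau)$ gives $\Lambda'(\xi)\le0$. Next, $B\eta_b/\tau\le1$ and \eqref{eq:order} give
\begin{align*}
\xi_a\Lambda'(\xi+\tau)&=\Lambda'\big((\xi_a-\xi)(\xi+\tau)\big)\\
&=\frac{B\eta_b}{\tau}\sigma_b(\xi_a+|\xi_b|)-|\xi_b|(\sigma_a+\sigma_b)
\le\xi_a\sigma_b-|\xi_b|\sigma_a<0.
\end{align*}
Newton's interpolation formula reads
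\[
v(\xi)=\frac{v(0)}\tau(\xi+\tau)-\frac{v(-\tau)}\tau\,\xi+\xi(\xi+\tau)\,v[-\tau,0,\xi].
\]
By \eqref{eq:signs}, $v(0)\le0\le v(-\tau)$, so $\Lambda'$ is nonnegative on the first two terms. Since $v$ is 3-convex, \eqref{eq:mono} applies to the third. Thus $\Lambda(U)\ge\Lambda'(v)\ge0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:kappa}]
Let
\[
F(p,q,w)=\sup_{\theta,R}\Lambda_\theta^{p,q,w}(R),\qquad F_0(p,q,w)=\max_\theta|Z_\theta^{p,q,w}|.
\]
By continuity it suffices to take $0<\theta<\pi/2$ in $F$. We write $t=\cos^2\theta$. At $(\gamma,1,1-\alpha)$ the two functions equal $\kappa$ and $\kappa_0$. They are convex and positively homogeneous, and $F_0\le F$. Replacing $R(z)$ by $-R(i\bar z)$ and $\theta$ by $\pi/2-\theta$ shows that
\begin{equation}\label{eq:sym}
F(p,q,w)=F(q,p,-w),\qquad F_0(p,q,w)=F_0(q,p,-w).
\end{equation}
The values $t=0,1$ give $\gamma_+\le\kappa_0$. The bounds $|R(z)|\le|z|^3$ and $\cos^3\theta+\sin^3\theta\le1$ give $\kappa\le\kappa_1$.

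\emph{Proof of Statement (1).} We claim that
\begin{equation}\label{eq:FF0}
F(p,q,1)=F_0(p,q,1)\qquad(p\ge0,\ 0\le q\le1).
\end{equation}
The angles $\theta<\pi/3$ are covered by Proposition~\ref{pro:three}. Let $\theta\ge\pi/3$, so that $t\le1/4$. The pointwise bound on $R$ gives $\Lambda_\theta^{p,1,1}(R)\le(p+9)/8$. Proposition~\ref{pro:three} with $q=0$ gives
\[
\Lambda_\theta^{p,0,1}(R)\le\big(p^2t^3+6pt^2(1-t)+9t(1-t)\big)^{1/2}\le\tfrac18\big((p+9)^2+27\big)^{1/2},
\]
because each term increases on $[0,1/4]$. Now $\Lambda_\theta^{p,q,1}=q\Lambda_\theta^{p,1,1}+(1-q)\Lambda_\theta^{p,0,1}$, and the square root is concave. Hence
\[
\Lambda_\theta^{p,q,1}(R)\le\tfrac18\big((p+9)^2+27(1-q)\big)^{1/2}
\le\tfrac18\big(8(p+3)^2+8(3-q)^2\big)^{1/2}=|Z_{\pi/4}^{p,q,1}|.
\]
The second inequality uses $8(3-q)^2\ge32+32(1-q)$. This proves \eqref{eq:FF0}.

If $\alpha\le0$, divide $(\gamma,1,1-\alpha)$ by $1-\alpha\ge1$ and apply \eqref{eq:FF0}. If $\beta\le0$, pass to $(1,\gamma,\alpha-1)$ by \eqref{eq:sym}, divide by $\alpha-1\ge\gamma$, and apply \eqref{eq:FF0} again.

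For $(\alpha,\beta)=(0,2)$, the polynomial in $\kappa_0$ is $1+12t^2(1-t)$. Its maximum is $25/9$, at $t=2/3$. The case $(2,0)$ follows from \eqref{eq:sym}.

\emph{Proof of Statement (2).} If $(1-\alpha)(\alpha-\beta)\ge0$, then either $0<\beta\le\alpha\le1$ and $\kappa_1=1$, or $\beta\ge\alpha\ge1$ and $\kappa_1=\gamma$. In both cases $\kappa_1\le\gamma_+$.

For the other condition it suffices, by homogeneity, to show that $F\le4$ on $[0,4]^2\times[-1,1]$. By convexity and \eqref{eq:sym}, only the four vertices with $w=1$ need checking. The pointwise bound gives $F(0,0,1)\le2$ and $F(0,4,1)\le4$. By \eqref{eq:FF0},
\[
F(4,0,1)^2=\max_{0\le t\le1}(9t+15t^2-8t^3)=16.
\]
At $(4,4,1)$ the functional is $5R(a)-3R(b)-R(c)$. For $\theta\ge\pi/3$ it is at most $\frac52\cos^2\theta+3\sin^2\theta+1\le4$. For $\theta<\pi/3$, put $h=\sin\theta$, so that $h^2<3/4$. Proposition~\ref{pro:three} bounds the functional by $|Z_\theta^{4,1,1}|+3h^3$. This is at most $4$, since
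\[
(4-3h^3)^2-|Z_\theta^{4,1,1}|^2=h^2(15-24h+15h^2-6h^4)\ge h^2\big(15-24h+\tfrac{21}2h^2\big)\ge0.\qedhere
\]
\end{proof}

\subsection{Saddle points and pure Nash equilibria}

Set
\[
\rho_*=\frac{\kappa(\alpha,\beta)L}{6}.
\]
We now characterize all the proximal terms that retain the saddle points.

\begin{thm}\label{thm:iff}
Let $d$ be a proximal function, and let $\rho>0$ and $\mu\ge0$. The following are equivalent.
\begin{enumerate}
\item[(1)] $\rho\,d(x,y)\ge\rho_*\|x-y\|^3-\frac\mu2\|x-y\|^2$ for all $x,y\in\R^n$.
\item[(2)] For every $V\in\mathcal V_L$, $x\in\mathcal S_k^\mu$ and $P\in\mathcal P_k(x)$, the profile $(x,x,P)$ is a pure Nash equilibrium of $\mathcal G_k$.
\item[(3)] Statement (2) holds for those $V\in\mathcal V_L\cap C^\infty$ that satisfy Assumption~\ref{asm:V}.
\end{enumerate}
\end{thm}

The proof uses a reduction of the auxiliary function to the plane.

\begin{pro}\label{pro:exp}
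Let $x\in\R^n$ and $P\in\mathcal P_k(x)$. Put $g=\nabla V(x)$, $H=H(x)$ and $D=I-(\alpha+\beta)P$. Then $D$ has eigenvalues $1$ and $-\gamma$ and commutes with $H$. The smallest eigenvalue of $DH$ is $m(x)$, and
\begin{equation}\label{eq:exp}
W(x+s;x,P)-W(x;x,P)=\ip{Dg}{s}+\tfrac12\ip{DHs}{s}+e(s),
\end{equation}
where $e(s)=o(\|s\|^2)$. If $V\in\mathcal V_L$, then for all $s\in\R^n$,
\begin{equation}\label{eq:err}
|e(s)|\le\rho_*\|s\|^3,\qquad\|\nabla e(s)\|\le\tfrac12\kappa_1L\|s\|^2.
\end{equation}
\end{pro}

\begin{proof}
The projector $P$ commutes with $H$, and the eigenvalues of $DH$ are $-\gamma\lambda_1,\dots,-\gamma\lambda_k$ and $\lambda_{k+1},\dots,\lambda_n$. Let
\[
T(s)=V(x+s)-V(x)-\ip gs-\tfrac12\ip{Hs}s.
\]
Substitution in $W$ gives \eqref{eq:exp} with
\[
e(s)=(1-\alpha)T(s)+\alpha T(s-Ps)-\beta T(Ps).
\]
Now let $V\in\mathcal V_L$ and $r=\|s\|>0$. Write $s=r(\cos\theta\,u_1+\sin\theta\,u_2)$, with $\theta\in[0,\pi/2]$ and unit vectors $u_1\in\operatorname{ran}P$, $u_2\in\ker P$. The functions
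\[
R(t_1+it_2)=\pm\frac6{Lr^3}\,T\big(r(t_1u_1+t_2u_2)\big)
\]
belong to $\mathcal R$, so \eqref{eq:kappa} gives the first bound. The second follows from $\|\nabla T(h)\|\le\frac L2\|h\|^2$ and $\|Ps\|^2+\|s-Ps\|^2=r^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:iff}]
For $x\in\mathcal S_k^\mu$, Proposition~\ref{pro:exp} gives
\[
\Wt(x+s;x,P)-\Wt(x;x,P)\ge\tfrac\mu2\|s\|^2-\rho_*\|s\|^3+\rho\,d(x,x+s).
\]
So (1) implies (2), by \eqref{eq:NE}. Clearly (2) implies (3). Suppose now that (1) fails at $(x_0,y_0)$, and let $r=\|y_0-x_0\|>0$. We construct a potential that violates (3).

\emph{Step 1: a saddle point that is not an equilibrium.} Choose $\theta$, $R\in\mathcal R$, $L'\in(0,L)$ and $\mu'>\mu$ such that
\begin{equation}\label{eq:viol}
\rho\,d(x_0,y_0)+\frac{\mu'}2r^2-\frac{L'r^3}6\big\{\beta R(a)-\alpha R(b)-(1-\alpha)R(c)\big\}<0.
\end{equation}
Choose orthonormal $u_1,u_2$ with $y_0-x_0=r(\cos\theta\,u_1+\sin\theta\,u_2)$. Since $1\le k\le n-1$, there is $P\in\mathcal P_k$ with $Pu_1=u_1$ and $Pu_2=0$. Define
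\[
V_0(x_0+h)=\frac{\mu'}2\Big(\|h-Ph\|^2-\frac1\gamma\|Ph\|^2\Big)
+\frac{L'r^3}6R\Big(\frac{\ip h{u_1}+i\ip h{u_2}}r\Big).
\]
Then $V_0\in\mathcal V_{L'}$, and $x_0$ is a non-degenerate index-$k$ saddle with $m(x_0)=\mu'$ and $\mathcal P_k(x_0)=\{P\}$. The left side of \eqref{eq:viol} equals $\Wt(y_0;x_0,P)-\Wt(x_0;x_0,P)$, so player $-1$ gains by moving to $y_0$.

This situation is stable. Let $V$ be sufficiently close to $V_0$ in $C^2$ on the ball $\|h\|\le2r$. Then $V$ has a critical point $x$ near $x_0$ with $m(x)>\mu$, and the unique element of $\mathcal P_k(x)$ is near $P$. Since $d$ is continuous, the move to $y_0$ is still profitable.

\emph{Step 2: enforcing Assumption~\ref{asm:V}.} Mollify $V_0$ to obtain a smooth $V_1\in\mathcal V_{L'}$ that is close to $V_0$ in the above sense. For $\|h\|\ge3r$ and $j=0,1,2$, we have $\|\nabla^jV_1(x_0+h)\|\le C\|h\|^{3-j}$. Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and set
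\[
V(x_0+h)=\chi\Big(\frac1N\log\frac{\|h\|}{3r}\Big)V_1(x_0+h)+\epsilon\sqrt{1+\|h\|^2}+\ip{\ell_0}h,\qquad\|\ell_0\|<\frac\epsilon2.
\]
For $j=1,2,3$, the $j$-th derivative of the cutoff factor is $O(N^{-1}\|h\|^{-j})$. Hence $\|\nabla^3V\|\le L'+O(N^{-1})+O(\epsilon)\le L$ for large $N$ and small $\epsilon$. The gradient and Hessian of $V$ are bounded, and $\nabla V\ne0$ outside a bounded set. By Sard's theorem, $\ell_0$ can be chosen so that all critical points are non-degenerate. They are then finite in number. For small $\epsilon$, Step~1 shows that $V$ violates (3).
\end{proof}

Taking $\mu=0$ and adding the converse implication, we arrive at the main result.

\begin{thm}\label{thm:main}
Let $n\ge2$, $1\le k\le n-1$, $\alpha+\beta>1$ and $d(x,y)=\|x-y\|^3$.
\begin{enumerate}
\item[(1)] If $\rho\ge\rho_*$, then for every $V\in\mathcal V_L$ the following are equivalent:
\begin{enumerate}
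\item[(a)] $\nabla V(x)=0$ and $\lambda_k(x)\le0\le\lambda_{k+1}(x)$;
\item[(b)] $x\in\Phi_\rho(x)$;
\item[(c)] $(x,x,P)$ is a pure Nash equilibrium of $\mathcal G_k$ for every $P\in\mathcal P_k(x)$.
\end{enumerate}
There are no other pure equilibria. If $x\in\mathcal S_k$, the equilibrium is strict and $\Phi_\rho(x)=\{x\}$.
\item[(2)] If $\rho<\rho_*$, some smooth $V\in\mathcal V_L$ satisfying Assumption~\ref{asm:V} has a non-degenerate index-$k$ saddle point at which there is no pure equilibrium.
\item[(3)] Every proximal term for which the conclusion of (1) holds is at least $\rho_*\|x-y\|^3$ at every $(x,y)$.
\end{enumerate}
In particular, the exact threshold is $L/6$ for $(\alpha,\beta)=(1,1)$, and $5L/18$ for $(0,2)$ and $(2,0)$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:iff} with $\mu=0$ gives (a)$\Rightarrow$(c), as well as Statements (2) and (3). By \eqref{eq:NE}, (c) implies (b), and every pure equilibrium is located at a point satisfying (b).

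Suppose that (b) holds. Since $d(x,x+s)=o(\|s\|^2)$, the first- and second-order conditions for a minimum in \eqref{eq:exp} are $Dg=0$ and $DH\succeq0$. As $D$ is invertible, $g=0$ and $m(x)\ge0$. This is (a).

For the strictness, note that at any $x$ and for any $P\in\mathcal P_k(x)$,
\begin{equation}\label{eq:lower}
\Wt(x+s;x,P)-\Wt(x;x,P)\ge\ip{Dg}s+\tfrac12m(x)\|s\|^2+(\rho-\rho_*)\|s\|^3.
\end{equation}
If $x\in\mathcal S_k$, the right side is positive for $s\ne0$, and $\mathcal P_k(x)$ is a singleton. The best response of player $0$ is always unique.
\end{proof}

By Theorem~\ref{thm:iff}, a proximal term that retains all non-degenerate saddles in the class $\mathcal V_L$ also retains all of $\mathcal S_k^0$. So the degenerate points in (a) cannot be excluded by a better choice of $d$.

\begin{cor}\label{cor:quartic}
Let $d(x,y)=\sum_i(x_i-y_i)^4$. For $\mu>0$, the points of $\mathcal S_k^\mu$ give equilibria for all $V\in\mathcal V_L$ if and only if
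\[
\rho\ge\frac{n\,\kappa^2L^2}{72\,\mu}.
\]
No value of $\rho$ retains all non-degenerate index-$k$ saddles of all $V\in\mathcal V_L$.
\end{cor}

\begin{proof}
The minimum of $d$ on $\|x-y\|=r$ is $r^4/n$. So condition (1) of Theorem~\ref{thm:iff} becomes $\rho/n\ge\sup_{r>0}\big(\rho_*/r-\mu/(2r^2)\big)=\rho_*^2/(2\mu)$. For the last statement, let $\mu\to0$.
\end{proof}

\begin{rem}
In \cite{GZZ} and \cite[Theorem 1]{GZZZ}, $\bar\rho$ is said to depend only on $\alpha$, $\beta$ and the bounds of $\nabla^2V$. These data are not sufficient. By Theorem~\ref{thm:main}(2) and a translation, some $V$ satisfying Assumption~\ref{asm:V} has $0\in\mathcal S_k$ and $W(y;0,P)-W(0;0,P)=-\delta<0$ for some $y$, where $\mathcal P_k(0)=\{P\}$. The potentials $\epsilon^2V(\cdot/\epsilon)$ have the same Hessian bounds. Under Assumption~\ref{asm:d}, the move to $\epsilon y$ changes the cost by $-\delta\epsilon^2+o(\epsilon^2)$ for any fixed $\rho$. A uniform threshold therefore requires control of the variation of the Hessian.
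\end{rem}

\begin{rem}
The Hessian in Theorem~\ref{thm:old} need not be globally Lipschitz. That qualitative statement also follows from \eqref{eq:exp}, for every $k$. Let $V\in C^2$ grow at most quadratically, let Assumption~\ref{asm:d} hold, and let $x\in\mathcal S_k$. For some $\epsilon>0$, the difference \eqref{eq:exp} is positive on $0<\|s\|\le2\epsilon$. For $\|s\|\ge2\epsilon$ it is at least $-C\|s\|^2$, while $d(x,x+s)\ge\bar\lambda_\epsilon\|s\|^2/8$. So $x$ gives a strict equilibrium for $\rho>8C/\bar\lambda_\epsilon$, and one takes the maximum over a finite $\mathcal S_k$. The proof of (b)$\Rightarrow$(a) is unchanged.
\end{rem}

\subsection{Mixed Nash equilibria}

Above the same threshold, randomization creates no new equilibria in the index-$k$ region. Outside that region, it detects critical points of the other indices.

\begin{thm}\label{thm:mixed}
Let $V\in\mathcal V_L$, $d(x,y)=\|x-y\|^3$ and $\rho>\rho_*$.
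\begin{enumerate}
\item[(1)] In every mixed equilibrium, player $0$ chooses a single point $x$, and
\[
\E\|y-x\|^2\le\frac{\max\{0,-m(x)\}^2}{4(\rho-\rho_*)^2}.
\]
If $\lambda_k(x)<\lambda_{k+1}(x)$, then also $\gamma_-\|\nabla V(x)\|\le(3\rho+\frac12\kappa_1L)\,\E\|y-x\|^2$. In particular, if $x\in\Omega_k$, the equilibrium is pure and $x\in\mathcal S_k$.
\item[(2)] Let $x^*$ be a non-degenerate critical point of index different from $k$, with $\lambda_k(x^*)<\lambda_{k+1}(x^*)$. Each neighborhood of $x^*$ contains, for all sufficiently large $\rho$, the position $x$ of a mixed equilibrium that is not pure.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Proof of Statement (1).} The unique best response of player $0$ is $x=\E y$. Hence $P\in\mathcal P_k(x)$ almost surely. Let $J_x(s)$ be the left side of \eqref{eq:lower}, averaged over $P$. The random step $s=y-x$ has mean zero and almost surely minimizes $J_x$, so $J_x(s)\le J_x(0)=0$. Taking expectations in \eqref{eq:lower} removes the linear term, and Jensen's inequality gives
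\[
0\ge\tfrac12m(x)\,\E\|s\|^2+(\rho-\rho_*)\big(\E\|s\|^2\big)^{3/2}.
\]
This is the first bound. If $\lambda_k(x)<\lambda_{k+1}(x)$, then $P$ is deterministic, and almost surely
\begin{equation}\label{eq:foc}
D(g+Hs)+\nabla e(s)+3\rho\|s\|s=0.
\end{equation}
Taking expectations and using \eqref{eq:err} gives the second bound.

\emph{Proof of Statement (2).} Take a small closed ball $\mathcal B$ about $x^*$ that contains no other critical point and on which $\lambda_k<\lambda_{k+1}$. The field $\ell(x)=D(x)\nabla V(x)$ is continuous on $\mathcal B$ and vanishes only at $x^*$. There it has the invertible derivative $D(x^*)H(x^*)$. So its Brouwer degree on $\mathcal B$ is $\pm1$.

By \eqref{eq:lower}, the functions $J_x$ are coercive uniformly in $x\in\mathcal B$. Hence $M(x)=\argmin J_x$ is non-empty, compact and upper semicontinuous in $x$. Let $\delta=\min_{\partial\mathcal B}\|\ell\|>0$ and $C=\max_{\mathcal B}\|DH\|$. For $x\in\partial\mathcal B$, the trial step $-\rho^{-1}\ell(x)/\|\ell(x)\|$ shows that $\min J_x\le-\delta/\rho+O(\rho^{-2})$. On the other hand, for every $s$,
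\[
J_x(s)-\ip{\ell(x)}s\ge-\tfrac C2\|s\|^2+(\rho-\rho_*)\|s\|^3\ge-\frac{C^3}{54(\rho-\rho_*)^2}.
\]
For large $\rho$ we therefore have $\ip{\ell(x)}s<0$ for all $x\in\partial\mathcal B$ and $s\in M(x)$.

Suppose that $0\notin\operatorname{conv}M(x)$ for every $x\in\mathcal B$. Separation, upper semicontinuity and a partition of unity give a continuous field $f$ on $\mathcal B$ with $\ip{f(x)}s<0$ for all $s\in M(x)$. Then $f$ has no zero in $\mathcal B$, and no convex combination of $f$ and $\ell$ vanishes on $\partial\mathcal B$. This contradicts the value of the degree.

So for some $x\in\mathcal B$, player $-1$ can randomize over finitely many points of $x+M(x)$ with mean $x$. Together with $x$ and its projector, this is a mixed equilibrium. It is not pure, by Theorem~\ref{thm:main}, because $\mathcal B\cap\mathcal S_k^0=\emptyset$.
\end{proof}

\subsection{Convergence of the algorithm}

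Below $\rho_*$, a saddle point need not be a fixed point of the IPM. From $\rho_*$ on, every non-degenerate index-$k$ saddle attracts the iteration, and the admissible size of the initial gradient grows linearly with $\rho$.

\begin{thm}\label{thm:conv}
Let $V\in\mathcal V_L$, $d(x,y)=\|x-y\|^3$ and $\rho\ge\rho_*$. Let $\mathcal K$ be a connected component of $\{x:\|\nabla V(x)\|\le\Gamma\}$ on which $m\ge\mu>0$. Put $C_1=\kappa_1/\gamma_-+\frac12$ and $r_0=\mu/(2\gamma_+C_1L)$, and suppose that
\begin{equation}\label{eq:basin}
\gamma_+\Gamma\le\tfrac\mu2r_0+(\rho-\rho_*)r_0^2.
\end{equation}
Then, for every $x^0\in\mathcal K$, the iteration \eqref{eq:ipm} is well defined. For any choice of minimizers, it stays in $\mathcal K$ and converges at least quadratically to a point of $\mathcal S_k$, with
\[
\|\nabla V(x^{j+1})\|\le\frac{4\gamma_+^2}{\mu^2}\Big(\frac{3\rho}{\gamma_-}+C_1L\Big)\|\nabla V(x^j)\|^2.
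\]
\end{thm}

\begin{proof}
Let $x\in\mathcal K$. By \eqref{eq:lower}, a minimizer $x+s$ exists, and $r=\|s\|$ satisfies $\frac\mu2r+(\rho-\rho_*)r^2\le\gamma_+\Gamma$. Hence $r\le r_0$.

Put $u=D^{-1}s$, so that $r/\gamma_+\le\|u\|\le r/\gamma_-$. The optimality condition \eqref{eq:foc} reads
\[
g+Hs=-3\rho ru-D^{-1}\nabla e(s),\qquad\|D^{-1}\nabla e(s)\|\le\frac{\kappa_1L}{2\gamma_-}r^2.
\]
Since $Hs=DHu$ and $DH\succeq\mu I$, it follows that
\[
\|g\|\ge(\mu+3\rho r)\|u\|-\frac{\kappa_1L}{2\gamma_-}r^2,\qquad
\|g+Hs\|\le3\rho r\|u\|+\frac{\kappa_1L}{2\gamma_-}r^2.
\]
Therefore, for $0\le t\le1$,
\begin{equation}\label{eq:dec}
\begin{split}
\|\nabla V(x+ts)\|&\le(1-t)\|g\|+t\|g+Hs\|+\tfrac L2tr^2\\
&\le\|g\|-t\Big(\frac{\mu r}{\gamma_+}-C_1Lr^2\Big)\le\|g\|-\frac{t\mu r}{2\gamma_+}.
\end{split}
\end{equation}
So the segment from $x$ to $x+s$ lies in the sublevel set, and hence in $\mathcal K$. At $t=1$, the same estimates give
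\begin{equation}\label{eq:quad}
\|\nabla V(x+s)\|\le\Big(\frac{3\rho}{\gamma_-}+C_1L\Big)r^2,\qquad r\le\frac{2\gamma_+}\mu\|g\|.
\end{equation}
Summing \eqref{eq:dec} at $t=1$ along the iteration gives $\sum_j\|x^{j+1}-x^j\|\le2\gamma_+\Gamma/\mu$. The iterates thus converge to a point $x^*$ of the closed set $\mathcal K$. By \eqref{eq:quad}, $\nabla V(x^*)=0$ and the stated bound holds. Finally, $H(x^*)$ is invertible, so $\|\nabla V(x)\|$ and $\|x-x^*\|$ are comparable near $x^*$. The convergence is therefore at least quadratic.
\end{proof}

The gradient is a local diffeomorphism near each point of $\mathcal S_k$. For small $\Gamma$, the theorem therefore applies to a neighborhood of that point containing no other critical point. For large $\rho$, it applies to any compact component $\mathcal K\subset\Omega_k$. This is a discrete, index-$k$ counterpart of \cite[Theorem 2]{LO}, and it is consistent with the growth of the basins of attraction observed numerically in \cite{GZZ}.

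\section{Examples}\label{sec:ex}

\subsection{An extremal potential in the plane}

Let $k=1$ and $(\alpha,\beta)=(0,2)$. For $\epsilon>0$, consider
\[
V(u,v)=\frac\epsilon2(v^2-u^2)+\sqrt2\,(u^3-3uv^2)-(3u^2v-v^3).
\]
The cubic part is $\operatorname{Re}\big((\sqrt2+i)(u+iv)^3\big)$, so $L=6\sqrt3$ and $\rho_*=5/\sqrt3$. The origin is a non-degenerate index-1 saddle, and $P$ projects onto the $u$-axis. At $y=(\sqrt2,1)$, the cubic proximal function gives
\[
\Wt(y;0,P)-\Wt(0;0,P)=\tfrac32\epsilon-15+3\sqrt3\,\rho=\tfrac32\epsilon+3\sqrt3\,(\rho-\rho_*).
\]
If $\rho<\rho_*$ and $\epsilon$ is small, the IPM started exactly at the saddle jumps away from it. If $\rho\ge\rho_*$, the saddle is a strict equilibrium for every $\epsilon>0$.

\subsection{The sine-Gordon chain}

For $\nu>0$ and $x_{n+1}=x_1$, let
\[
V(x)=\frac\nu2\sum_{i=1}^n(x_{i+1}-x_i)^2+\sum_{i=1}^n(1-\cos x_i).
\]
This potential is not Lipschitz, and each critical point has infinitely many translates by multiples of $2\pi(1,\dots,1)$. So Theorem~\ref{thm:old} does not apply. However, the Hessian is a constant matrix plus $\operatorname{diag}(\cos x_i)$, so $V\in\mathcal V_1$. With $\alpha=\beta=1$, the single proximal term $\frac16\|x-y\|^3$ gives the equivalence of Theorem~\ref{thm:main} for all $n$, $k$ and $\nu$. This includes the values of $\nu$ at which critical points are degenerate.

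\section{Conclusion}\label{sec:con}

For potentials with $L$-Lipschitz Hessian, $\frac16\kappa L\|x-y\|^3$ is the smallest proximal term that makes the index-$k$ saddle points coincide with the pure Nash equilibria of the IPM game. It requires no knowledge of the saddle points and does not depend on the dimension or the index. Above this threshold there are no further mixed equilibria in the index-$k$ region, and from the threshold on the IPM converges quadratically on an explicit region.

We have not found $\kappa$ in closed form on the two parameter sets
\[
\{0<\alpha<\tfrac34,\ \alpha<\beta<5(1-\alpha)\}\quad\text{and}\quad\{\alpha>\tfrac54,\ 0<\beta<\min(\alpha,3\alpha-3)\}.
\]
For $\alpha+\beta>1$ in these sets, all the results above hold with $\kappa$ defined by \eqref{eq:kappa}, and $\kappa_0\le\kappa\le\kappa_1$. Whether the harmonic cubics remain extremal there is an open question.

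\end{document}
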